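# Role of Relay Memory in Bursty Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mohajer and Suh found the degrees of freedom (DoF) region of the $K$-user bursty MIMO Gaussian multiple access channel with one relay, when traffic is independent over time and the relay's memory is unlimited. We remove these assumptions and sharpen the conclusion. For any number of full-duplex relays, any buffer sizes, any channel matrices and any stationary ergodic traffic, we determine the capacity region to within a gap that depends only on the numbers of nodes and antennas. This gives the exact DoF region for every buffer size. The region is described by a minimum cut that moves over time, which for one relay reduces to the throughput of a finite queue. For light i.i.d. traffic and buffers growing faster than $\log P$, we determine the whole capacity region up to a gap that vanishes as the power $P$ grows. Lastly, we consider one relay, generic matrices, and i.i.d. traffic that sometimes overloads and sometimes underloads the receiver. Here the unlimited-memory DoF is retained if and only if the buffer has $\omega(\log P)$ bits. For a bounded loss in sum capacity, order $\log P\log\log P$ bits are necessary and sufficient, except at the critical load, where the order is $\log^2P$.

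## I. Introduction

Capacity theorems for relay networks normally let a relay remember everything it has heard. When traffic is bursty, this assumption matters. Kim, Mohajer and Suh [1] showed that a relay increases the DoF of a bursty multiple access channel (MAC), and that the cut-set bound gives the DoF region. The gain comes from storage: the relay keeps what it hears during collisions until the receiver has room for it. Their scheme has the relay store blocks whose length tends to infinity. In this paper we determine what can be achieved with a given amount of memory. The theorem of [1] is a limiting case of the answer.

### A. Example and Key Idea

**Example 1.** Take two users, one relay and one receiver, each with a single antenna. The relay can store one symbol, that is, $\log P$ bits.

- Slots 1 and 2: both users transmit. The receiver and the relay each hear two equations in four symbols.
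- Slots 3 and 4: both users are idle, and the relay transmits.

Both classical cuts allow four symbols. Suppose instead that a genie shows the buffer to the receiver after slot 2. The receiver can then predict the relay, up to the effect of noise, so it learns at most three symbols.

The relevant cut therefore moves. The relay starts on the users' side and crosses to the receiver's side, at the price of one buffer. We show that the best moving cut, chosen with hindsight, is achievable by relays that know nothing about the traffic.

Suppose each user is active independently with probability $p\in(0,1)$ in each slot, the gains are generic, and the buffer holds an integer number $B$ of symbols. The sum DoF turns out to be
$$
2p-\frac{1-2p}{\left(\frac{1-p}{p}\right)^{2B+2}-1}\quad(p\ne\tfrac12),\qquad\qquad 1-\frac1{4B+4}\quad(p=\tfrac12).\tag{1}
$$
This rises from the no-relay value $2p-p^2$ toward the value $\min(2p,1)$ of [1], without reaching it.

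### B. Main Contribution

Theorem 1 gives the capacity region to within a gap independent of the power, the channel matrices, the buffer sizes and the stationary ergodic traffic law. It covers any number of relays and yields the exact DoF region.

Theorem 2 reduces the gap to $o(1)$ for light i.i.d. traffic and buffers of $\omega(\log P)$ bits. This includes the unlimited relay of [1].

Theorem 3 says how much memory is enough, with matching necessary conditions for one relay under i.i.d. traffic and generic matrices.

### C. Practical Implications

The results give a rule for sizing a relay's buffer. They also show that the relay need not decode or sense the traffic. Section VI returns to this point.

### D. Related Work

The cut-set bound and the basic relaying schemes are due to Cover and El Gamal [2]. The multiple access relay channel is studied in [3], [4], and relaying in bursty interference channels in [5]. Quantize-map-forward [6] and noisy network coding [7] approach the cut-set bound of Gaussian networks to within a constant, and smaller constants appear in [8], [9]. All of these works allow unlimited relay memory, and in that case a constant gap follows from [7]. It is also known that compress-and-forward is asymptotically optimal as a relay approaches the receiver [3]. In Theorem 2, idle receive dimensions play the role of that strong link.

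Finite memory has been studied in packet networks [10]–[12]. The closest work is that of Haeupler, Kim and Médard [12], who show that random linear coding with finite buffers attains the minimum cut of a time-expanded graph. Packet networks have neither superposition of signals nor additive noise. Line networks with a bounded processing length are treated in [13], and buffer-aided protocols for the multiple access relay channel in [14]. We know of no earlier capacity approximation for bursty Gaussian networks with finite-memory relays.

We borrow the unfolding of a network in time from [6], [12]. From [6] we also take the idea of classifying confusions by the nodes that can distinguish them. Here that argument is applied one symbol at a time, since a relay cannot store a block. Dithered quantization [15] and the moment identities for queues [16] are classical.

## II. Problem Formulation

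User $k\in[K]$ has $M_k$ antennas. There is a set $\mathcal J$ of $J\ge1$ full-duplex relays, and relay $j$ has $L_j\geq1$ antennas. The receiver, labelled $0$, has $N$ antennas. Put
$$M=\sum_kM_k,\qquad L=\sum_jL_j,\qquad r=N+L,\qquad\lambda=\log P .$$
Logarithms are binary, except for $\ln$. For a vector $x$ and an index set $T$, we write $x(T)=\sum_{i\in T}x_i$.

The set of active users in slot $t$ is $A_t$. The process $(A_t)$ is stationary, ergodic, and independent of the messages and noises, with $p_k=\Pr(k\in A_t)>0$. By *i.i.d. traffic* we mean independence over time; the users may still be correlated. Node $i\in\{0\}\cup\mathcal J$ observes
$$
Y_{it}=\sum_{k\in A_t}H_{ik}X_{kt}+\sum_{j\in\mathcal J\setminus\{i\}}H_{ij}X_{jt}+Z_{it}.
$$
The matrices are fixed, known and arbitrary. The noises are independent $\mathcal{CN}(0,I)$. Each user and relay has expected power at most $P$, averaged over the transmission.

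The messages $W_k$ are independent and uniform. User $k$ encodes from $W_k$ and its own past and present activity. The receiver decodes all messages from $(Y_0^n,A^n)$.

Relay $j$ has a buffer of $b_j\in\{0,1,2,\dots\}$ bits. Its content $\Lambda_{jt}$ starts from a fixed value, and
$$
X_{jt}=f_{jt}(\Lambda_{j,t-1},A^t),\qquad \Lambda_{jt}=g_{jt}(\Lambda_{j,t-1},Y_{jt},A^t)\in\{1,\dots,2^{b_j}\}.
$$
The maps are arbitrary and are part of the code. An *unlimited* buffer means $\Lambda_{jt}=Y_j^t$. The setting of [1] has one unlimited relay and i.i.d. traffic.

Let $\mathcal C(P,b)$ be the capacity region and $C_\Sigma(P,b)$ the sum capacity. Given buffer sizes $b(P)$, the DoF region consists of the limits of $R(P)/\lambda$ with $R(P)\in\mathcal C(P,b(P))$.

## III. Main Results

A *schedule* of length $n$ is a sequence of relay sets $\sigma=(V_1,U_1,\dots,V_n,U_n)$ such that
$$U_{t-1}\subseteq V_t\supseteq U_t,\qquad U_0=\emptyset.$$
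One may think of $V_t$ as the relays whose observations in slot $t$ are hidden from the receiver, and of $U_t$ as those whose buffers remain hidden after that slot.

For $T\subseteq[K]$, let $H=H_T(U,V,A)$ be the channel matrix from the users in $T\cap A$ and the relays in $U$ to the receiver and the relays outside $V$. Let $\Pi$ be diagonal, with $P/M_k$ on each antenna of user $k$ and $P/L_j$ on each antenna of relay $j$. Define
$$
c_T(U,V,A)=\log\det(I+H\Pi H^*),\qquad \rho_T(U,V,A)=\operatorname{rank}H,
$$
$$
\Gamma_T(A^n)=\min_\sigma\sum_{t=1}^n\big[c_T(U_{t-1},V_t,A_t)+b(V_t\setminus U_t)\big].
$$

The cost $c_T$ is nondecreasing in $U$, and resetting $U_t$ to $\emptyset$ costs at most $b(\mathcal J)$. For concatenated activity sequences, it follows that
$$\Gamma_T(a)+\Gamma_T(a')\le\Gamma_T(aa')\le\Gamma_T(a)+\Gamma_T(a')+b(\mathcal J).$$
By Fekete's lemma, $F_T(P,b)=\lim_n\mathbb E\Gamma_T(A^n)/n$ exists, and
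$$
0\le F_T(P,b)-\tfrac1n\mathbb E\Gamma_T(A^n)\le b(\mathcal J)/n.\tag{2}
$$

**Theorem 1.** *Put*
$$
\Delta_{\rm out}=r\log\Big(1+\frac{M+L}{r}\Big),
$$
$$
\Delta_{\rm in}=N\log e+L\log\big(e(1+\tfrac\pi6)\big)+J\log3\le1.5N+3.7L.
$$
*The following hold for all powers, buffer sizes, channel matrices and stationary ergodic traffic laws.*

1. *Every achievable $R$ satisfies $R(T)\le F_T+\Delta_{\rm out}$ for all $T$. This remains true if all nodes know the traffic in advance and have free access to the receiver's past outputs.*
2. *Every $R\ge0$ with $R(T)\le(F_T-\Delta_{\rm in})^+$ for all $T$ is achievable, and $C_\Sigma\ge F_{[K]}-\Delta_{\rm in}$. Only the receiver needs to know the activity.*

*Proof.* The converse reveals observations and buffers according to the best schedule. For achievability, each relay hashes its old buffer and its quantized observation into its new buffer. Appendix A gives the details. ∎

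Define $D_T(B)$ like $F_T$, with $\rho_T$ in place of $c_T$ and a real vector $B\ge0$ in place of $b$. Also put
$$
D_T(\infty)=\min_{U\subseteq\mathcal J}\mathbb E\rho_T(U,U,A_1),\qquad \ell_T(B)=D_T(\infty)-D_T(B).\tag{3}
$$
Thus $D_T(\infty)$ is the classical cut-set bound. Constant schedules show that $\ell_T\ge0$.

**Corollary 1.** *If $b(P)/\lambda\to B\in[0,\infty)^J$, the DoF region is*
$$\{d\ge0:\ d(T)\le D_T(B)\ \text{for all }T\},$$
*and the sum DoF is $D_{[K]}(B)$.*

*Proof.* For fixed matrices, $c_T=\lambda\rho_T+O(1)$. Hence
$$
F_T(P,b)=\lambda D_T(b/\lambda)+O(1)\quad\text{uniformly in }b.\tag{4}
$$
Each buffer is charged at most once per slot, so $D_T$ is Lipschitz in $B$. Now apply Theorem 1. ∎

With one relay the minimization can be carried out. Call the matrices *generic* if every $H_T(U,V,A)$ has full rank.

**Corollary 2.** *Let $J=1$, fix $T$, and put*
$$
\alpha_t=\rho_T(\emptyset,\mathcal J,A_t),\quad i_t=\rho_T(\emptyset,\emptyset,A_t)-\alpha_t,\quad o_t=\rho_T(\mathcal J,\mathcal J,A_t)-\alpha_t.
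$$
*Let $q_0=0$ and $q_t=\min\{B,(q_{t-1}-o_t)^++i_t\}$. Then*
$$
D_T(B)=\mathbb E\alpha_1+\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\min(q_{t-1},o_t).\tag{5}
$$
*The same formula with $c_T$ and $b$ gives $F_T$. For generic matrices, put $m_t=\sum_{k\in T\cap A_t}M_k$, and let $\xi_t$ be $m_t-N$ clipped to $[-L,L]$. Then $\alpha_t=\min(m_t,N)$, $i_t=\xi_t^+$, $o_t=\xi_t^-$, and*
$$
q_t=\min\{B,(q_{t-1}+\xi_t)^+\}.\tag{6}
$$

*Proof.* Let $v_t^0$ and $v_t^1$ be the least costs of schedules ending with $U_t=\emptyset$ and $U_t=\mathcal J$, respectively. We may set $v_0^0=v_0^1=0$, since starting from $U_0=\mathcal J$ never helps. Then
$$
v_t^1=\alpha_t+\min(v_{t-1}^0,\ v_{t-1}^1+o_t),\qquad v_t^0=\min(v_{t-1}^0+\alpha_t+i_t,\ v_t^1+B).
$$
By induction, $v_t^0-v_t^1=q_t\ge0$ and $v_t^1-v_{t-1}^1=\alpha_t+\min(q_{t-1},o_t)$. Summing over $t$ proves (5). The generic case follows by evaluating the ranks. ∎

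For one relay and generic matrices, (3) reads
$$
D_T(\infty)=\min\{\mathbb E\min(m_1,N+L),\ \mathbb E\min(m_1+L,N)\}.\tag{7}
$$
This is the region of [1, Theorem 1]. Theorem 3 recovers it whenever $b/\lambda\to\infty$.

Call the traffic *light* if, for every nonempty $T$, the only minimizer in (3) is $U=\emptyset$. For one relay and generic matrices, this means that $\mathbb E\xi_1<0$ for $T=[K]$. Equivalently, the first term in (7) is strictly smaller than the second.

Let $\tilde H_k$ stack $H_{0k}$ and all the $H_{jk}$. Call $Q=(Q_k)$ *admissible* if $Q_k\succeq0$ and $p_k\operatorname{tr}Q_k\le1$ for all $k$. Put
$$
G_T(Q)=\mathbb E\log\det\Big(I+P\sum_{k\in T\cap A_1}\tilde H_kQ_k\tilde H_k^*\Big).
$$

**Theorem 2.** *Fix the matrices and a light i.i.d. traffic law. For every $\epsilon>0$ there is a constant $C$ such that the following hold whenever $P\ge C$ and $\min_jb_j\ge C\lambda$.*

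1. *Every achievable $R$ satisfies, for some admissible $Q$ and all nonempty $T$,*
$$R(T)\le G_T(Q)-\lambda\ell_T(b/\lambda)+\epsilon.\tag{8}$$
2. *A vector $R\ge0$ is achievable if, for some admissible $Q$, it satisfies (8) with $-\epsilon$ in place of $+\epsilon$ for every nonempty $T$ in its support.*

*Moreover, $C_\Sigma$ is within $\epsilon$ of $\max_QG_{[K]}(Q)-\lambda\ell_{[K]}(b/\lambda)$. The same statements hold for unlimited buffers, with $\ell_T=0$.*

*Proof.* Under light traffic, good schedules have $V_t=\emptyset$ in all but a small fraction of the slots. Appendix C shows that the constant losses of Theorem 1 can be confined to that fraction. ∎

## IV. Collision-free DoF and Memory Scaling

### A. Collision-free DoF

Take one relay, generic matrices, i.i.d. traffic and $T=[K]$. By (5) and (6), the sum DoF is $\mathbb E\min(m_1,N+L)$ minus the overflow rate of the queue.

If $\Pr(m_1>N)>0$, any run of more than $B$ overloaded slots causes an overflow, so this rate is positive. Hence no finite $B$ gives every user the collision-free DoF $p_kM_k$. With an unlimited buffer and $M\le N+L$, those values are attained at low enough traffic [1].

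In Example 1, the queue is a birth–death chain on $\{0,\dots,B\}$. Its stationary law is proportional to $(p/(1-p))^{2q}$. The sum DoF is $2p-p^2\Pr(q=B)$, which gives (1).

### B. Scaling of the Required Memory

**Theorem 3.** *Fix the matrices and the traffic law, and let $b_{\min}=\min_jb_j(P)$.*

*(a) If $b_{\min}/\lambda\to\infty$, the DoF region is $\{d\ge0:d(T)\le D_T(\infty)\text{ for all }T\}$, the same as with unlimited buffers.*

*(b) For i.i.d. traffic and $b_{\min}\ge\lambda^2$, the capacity region is within a bounded gap of the region with unlimited buffers. If the minimizer in (3) is unique for every nonempty $T$, then $b_{\min}\ge C\lambda\ln\lambda$ suffices, for some constant $C$.*

*(c) Take one relay, generic matrices and i.i.d. traffic. Suppose that $\xi=\xi_1$, for $T=[K]$, takes both signs with positive probability. Put $\mu=\mathbb E\xi$. If $\mu\ne0$, let $\theta>0$ solve $\mathbb Ee^{-\theta\operatorname{sgn}(\mu)\xi}=1$. As $P\to\infty$, the loss $C_\Sigma(P,\infty)-C_\Sigma(P,b)$ behaves as follows.*

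| Load | The loss is | if and only if |
|---|---|---|
| any $\mu$ | $o(\lambda)$ | $b/\lambda\to\infty$ |
| $\mu\ne0$ | $O(1)$ | $b\ge\theta^{-1}\lambda\ln\lambda-O(\lambda)$ |
| $\mu=0$ | $O(1)$ | $\liminf b/\lambda^2>0$ |
| $\mu<0$ | $o(1)$ | $\theta b/\lambda-\ln\lambda\to\infty$ |

*Proof.* See Appendix D. ∎

## V. Relaying Gains: When Traffic Is Correlated

The relaying gain is the increase in sum DoF due to the relay. It is the second term of (5) for $T=[K]$. This section assumes one relay, generic matrices and $M_k=N=1$.

### A. Correlation Across Users

With an unlimited buffer and enough relay antennas, fully dependent users gain more from the relay than independent users do [1]. A small buffer can reverse the order.

For i.i.d. traffic and $B=1$, the queue has two states and the gain is
$$\Pr(\xi>0)\Pr(\xi<0)/\Pr(\xi\ne0).$$
Take $K=6$, $L=5$ and $p=1/6$, which meets the antenna condition of [1]. The gain is $5/36\approx0.139$ for fully dependent users and about $0.147$ for independent users.

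### B. Correlation Over Time

The region (7) depends only on the law of a single slot. With a finite buffer, the length of the bursts also matters.

Let $L=1$, and let two users switch on and off together, changing state with probability $1/\tau$ in each slot. For an integer $B\geq1$, put $x=1/(2(B+\tau-1))$. The stationary law of $(q_t,\xi_t)$ gives mass $\tau x$ to each of $(0,-1)$ and $(B,1)$, and mass $x$ to each $(q,\pm1)$ with $0<q<B$. Each of the $B$ downward transitions has rate $x$, so the gain is
$$\frac{B}{2(B+\tau-1)}.$$
The unlimited gain is $1/2$. Keeping half of it takes a buffer of about one mean burst.

## VI. Practical Implications

The relays of Theorem 1 use maps that change from slot to slot. One might suspect that the time index serves as extra memory. For i.i.d. traffic, a short counter can replace it.

**Corollary 3.** *Let the traffic be i.i.d., and put $n=\max(1,b(\mathcal J))$. Suppose that no node observes the activity, and that relay $j$ must be a time-invariant automaton with $n2^{b_j}$ states. Then the rate guarantees in part 2 of Theorem 1 still hold, with $\Delta_{\rm in}$ replaced by a constant depending only on the numbers of nodes and antennas.*

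*Proof.* See Appendix E. ∎

For buffers polynomial in $\log P$, the counter takes $O(\log\log P)$ bits. These statements concern working memory. We do not bound the complexity of the fixed maps or of the decoder.

## VII. Conclusion

A moving cut gives the capacity region of the bursty MAC with finite-memory relays to within a constant, and hence gives its exact DoF region. For light i.i.d. traffic and buffers of $\omega(\log P)$ bits, we also found the region up to a vanishing gap. In the other regimes, our results leave the bounded term of the capacity undetermined.

## Appendix A: Proof of Theorem 1

### A. Converse

Take a code of length $n$. Fix $T$, condition on $A^n=a^n$, and choose any schedule. Give the receiver $W_{T^c}$. In slot $t$, give it first $Y_{jt}$ for $j\notin V_t$, and then $\Lambda_{jt}$ for $j\in V_t\setminus U_t$.

After slot $t$, the receiver knows $\Lambda_{jt}$ for every $j\notin U_t$. This follows by induction. If $j\in V_t\setminus U_t$, the content was revealed. If $j\notin V_t$, then $j\notin U_{t-1}$, so the receiver can compute the update.

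Before slot $t$, the receiver therefore knows the inputs of all nodes outside $T\cup U_{t-1}$. This remains true if the maps also depend on $a^n$ and on past receiver outputs.

Write $H=H_T(U_{t-1},V_t,a_t)$. Let $\Sigma_t$ be the covariance, given $a^n$, of the inputs on which $H$ acts. The chain rule and the Gaussian entropy bound give
$$
I(W_T;Y_0^n\mid W_{T^c},A^n=a^n)\le\sum_t\big[\log\det(I+H\Sigma_tH^*)+b(V_t\setminus U_t)\big].\tag{9}
$$

Put $S=I+H\Pi H^*$ and $w_t=\operatorname{tr}(\Pi^{-1}\Sigma_t)$. We have $I+H\Sigma_tH^*\preceq S+H\Sigma_tH^*$ and $H^*S^{-1}H\preceq\Pi^{-1}$. Since $H$ has at most $r$ rows, the arithmetic–geometric mean inequality yields
$$
\log\det(I+H\Sigma_tH^*)\le c_T(U_{t-1},V_t,a_t)+r\log(1+w_t/r).\tag{10}
$$

Choose a minimizing schedule for each $a^n$. The power constraints give $\frac1n\sum_t\mathbb Ew_t\le M+L$. By Fano's and Jensen's inequalities,
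$$nR(T)\le\mathbb E\Gamma_T(A^n)+n\Delta_{\rm out}+o(n).$$
Part 1 follows from (2).

Constant schedules reveal no buffer. The bounds they give therefore hold for unlimited buffers too.

### B. The Relay Ensemble

Work on a block of $n$ slots, starting from fixed buffer contents, and fix a step $\delta>0$. For each relay $j$ and slot $t$, draw the following independently:

- a table $\psi_{jt}$ assigning an independent $\mathcal{CN}(0,(P/L_j)I)$ vector to each buffer content;
- a dither $\nu_{jt}$, uniform on $[0,\delta)^{2L_j}$;
- a table $\varphi_{jt}$ assigning an independent uniform buffer content to each pair consisting of a buffer content and a point of $\mathbb Z^{2L_j}$.

Denote this collection by $\Phi$. The relay operates by
$$
X_{jt}=\psi_{jt}(\Lambda_{j,t-1}),\qquad\hat Y_{jt}=\lfloor(Y_{jt}+\nu_{jt})/\delta\rfloor,\qquad\Lambda_{jt}=\varphi_{jt}(\Lambda_{j,t-1},\hat Y_{jt}),
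$$
where the floor acts on each real coordinate. The user inputs are circular Gaussian vectors, independent across users and slots.

Fix $a^n$ and $T$, and put $\mathcal F=(X_{T^c}^n,\Phi)$, where $T^c=[K]\setminus T$. Let $\mathcal G$ record the actual run: all inputs, noises, dithers and buffer contents.

For $U\subseteq V$, imagine redrawing the noises and the inputs of $T\cup U$ in slot $t$, while keeping the other inputs. The outputs of the receiver and of the relays outside $V$ would then have a Gaussian density, which we call $f_t^{U,V}$. Define
$$
\pi_t(U,V)=\int f_t^{U,V}(Y_{0t},y)\,dy .
$$
The integral is over the quantization cell containing the actual observations of the relays outside $V$. If $V=\mathcal J$, there is no integration. The quantity $\pi_t(U,V)$ is determined by $\mathcal G$.

**Lemma 1.** *The conditional density of the receiver's output satisfies*
$$
\mathbb E\big[p(Y_0^n\mid\mathcal F)\,\big|\,\mathcal G\big]\le\sum_\sigma\prod_{t=1}^n\pi_t(U_{t-1},V_t)\,2^{-b(V_t\setminus U_t)}.
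$$

*Proof.* Run the network a second time with the same $\mathcal F$, but with fresh noises and fresh inputs for the users in $T$. Mark this run with primes. Let $\bar Y'_{0t}$ be its noiseless receiver output, and let $\phi$ be the $\mathcal{CN}(0,I_N)$ density. The left side equals
$$\mathbb E\Big[\prod_t\phi(Y_{0t}-\bar Y'_{0t})\,\Big|\,\mathcal G\Big].$$

The two runs define a schedule by
$$
U_t=\{j:\Lambda'_{jt}\ne\Lambda_{jt}\},\qquad V_t=U_{t-1}\cup\{j:\hat Y'_{jt}\ne\hat Y_{jt}\}.
$$
We split the expectation according to this schedule. The actual run reads one entry from each table. Given $\mathcal G$, all other entries remain independent, with their original laws.

Fix a schedule. Condition on $\mathcal G$ and on a history of the second run that follows this schedule through slot $t-1$. In slot $t$, the relays in $U_{t-1}$ read unused entries of their transmit tables. The second run's inputs from $T\cup U_{t-1}$ are therefore fresh Gaussians, and its other inputs equal the actual ones.

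To follow the schedule, each relay outside $V_t$ must observe the same cell in both runs. The expectation of $\phi(Y_{0t}-\bar Y'_{0t})$ times the indicator of this event is $\pi_t(U_{t-1},V_t)$.

Each relay in $V_t\setminus U_t$ must then find the actual buffer content in an unused entry of its update table. Given everything so far, this has probability $2^{-b(V_t\setminus U_t)}$.

Drop the remaining requirements and apply these bounds for $t=n,n-1,\dots,1$. Summing over schedules proves the lemma. ∎

### C. Mutual Information of a Block

Take user covariances $(P/M_k)I$ and $\delta=\sqrt\pi$. Suppose the relays outside $V$ have $l$ antennas in total. Then $f_t^{U,V}\le\pi^{-N-l}2^{-c_T(U,V,a_t)}$, and the cell has volume $\pi^l$. Hence
$$\pi_t(U,V)\le\pi^{-N}2^{-c_T(U,V,a_t)}.$$
There are at most $3^{nJ}$ schedules. Lemma 1 and Jensen's inequality give
$$
h(Y_0^n\mid\mathcal F)\ge\Gamma_T(a^n)+nN\log\pi-nJ\log3.\tag{11}
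$$

The relay inputs are determined by $\Phi$ and the quantized observations $\hat Y^n$. Therefore
$$
h(Y_0^n\mid X_{[K]}^n,\Phi)\le nN\log(\pi e)+H(\hat Y^n\mid X_{[K]}^n,\Phi).
$$
Expand the last entropy over time. In slot $t$, the conditioning and $\hat Y^{t-1}$ determine the noiseless relay observations, which are independent of that slot's dithers and noises.

Consider one real coordinate, with noiseless value $x$, noise $z\sim\mathcal N(0,\frac12)$ and dither $\nu$. If $f$ is the density of $z+\nu$, then index $i$ has probability $\delta f((i+1)\delta-x-\nu)$ given $\nu$. Summing over $i$ and averaging over $\nu$ gives the identity of [15]:
$$
H\big(\lfloor(x+z+\nu)/\delta\rfloor\,\big|\,\nu\big)=h(z+\nu)-\log\delta .
$$
The variance of $z+\nu$ is $\frac12+\frac\pi{12}$, so this is at most $\frac12\log(e(1+\pi/6))$. There are $2nL$ coordinates. Together with (11), we obtain
$$
I(X_T^n;Y_0^n\mid\mathcal F,A^n=a^n)\ge\Gamma_T(a^n)-n\Delta_{\rm in}.\tag{12}
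$$

### D. Coding Across Blocks

Use many blocks, resetting the buffers and drawing a new $\Phi$ for each. Arrange the blocks in $n$ equally long segments separated by single idle slots. The starting times in different segments then lie in different residue classes modulo $n$.

Apply the ergodic theorem to the $n$th power of the shift. In each segment, the frequency of a pattern $a^n$ converges to its limiting frequency along that residue class. By ergodicity, the average of these $n$ limits is $\Pr(A^n=a^n)$.

Given the traffic, the blocks are independent uses of finitely many memoryless MACs with output $(Y_0^n,\Phi)$. The information densities thus obey the law of large numbers. Random coding with joint decoding [17] achieves the polymatroid
$$
R(T)\le\tfrac1nI(X_T^n;Y_0^n\mid X_{T^c}^n,\Phi,A^n),\qquad T\subseteq[K].\tag{13}
$$
Its largest sum rate is the bound for $T=[K]$.

To meet the power constraints, design the ensemble at a slightly lower power. All empirical powers then converge in mean to values below $P$. Some realization of the codebooks and tables therefore meets all the constraints and has small error probability.

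Finally, insert (12) into (13), let $n\to\infty$, and let the design power tend to $P$. This proves part 2. ∎

## Appendix B: Schedules with Large Buffers

**Lemma 2.** *Replace $c_T$ by any slot cost $\gamma(U,V,A)\in[0,g]$, and let every buffer charge be at least $\beta>2g$. Let $\Gamma_n$ be the least cost of a schedule, and put $\gamma^*=\min_U\mathbb E\gamma(U,U,A_1)$. Then*
$$\limsup_n\big(\gamma^*-\mathbb E\Gamma_n/n\big)\le\omega(\beta),$$
*where $\omega(\beta)\to0$ as $\beta\to\infty$. For i.i.d. traffic, one can take $\omega(\beta)=O(1/\beta)$. If in addition the minimizer is unique, one can take $\omega(\beta)=O(e^{-c\beta})$ for some $c>0$.*

*Proof.* Let $U^*$ be a minimizer, and put
$$h=\beta/2-g,\qquad x_t^U=\gamma(U^*,U^*,A_t)-\gamma(U,U,A_t).$$
Then $|x_t^U|\le g$ and $\mathbb Ex_t^U\le0$. Let $\Omega_n^U$ be the maximum of $\sum_I(\sum_{t\in I}x_t^U-h)$ over all families of disjoint intervals $I\subseteq[n]$, the empty family included.

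Take a schedule with $\sum_t|V_t\setminus U_t|=k$. Then $\sum_t|V_t\setminus U_{t-1}|\le k+J$. So all but at most $2k+J$ slots have $U_{t-1}=V_t=U_t$. Those slots form at most $2k+J+1$ intervals, and the set is constant on each. The cost of the schedule is therefore at least
$$
\sum_t\gamma(U^*,U^*,A_t)+k\beta-(2k+J+1)(g+h)-\sum_U\Omega_n^U .
$$
The terms in $k$ cancel. It remains to bound $\mathbb E\Omega_n^U/n$, and we drop the superscript.

*Ergodic traffic.* Divide time into windows of length $w\le h/(2g)$. An interval consists of complete windows and at most $2w$ other slots. Hence
$$\mathbb E\Omega_n/n\le\mathbb E(x_1+\dots+x_w)^+/w.$$
This tends to zero as $w\to\infty$, by the ergodic theorem.

*I.i.d. traffic.* Centering the $x_t$ can only increase $\Omega_n$. Feed the centered increments to an initially empty queue on $[0,h]$, and let $u_t=(q_{t-1}+x_t-h)^+$ be the overflow. The sum of the increments over an interval is at most $h$ plus the overflow in that interval. So $\Omega_n\le\sum_tu_t$. Also, $(q_{t-1}+x_t)^2\ge q_t^2+2hu_t$. Taking expectations and summing gives $\mathbb E\Omega_n/n\le g^2/(2h)$.

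*Unique minimizer.* For $U=U^*$ we have $\Omega_n=0$. Otherwise, choose $s>0$ with $\zeta=\mathbb Ee^{sx_1}<1$. Using $y^+\le e^{sy}/s$ and summing over all intervals gives $\mathbb E\Omega_n/n\le e^{-sh}/(s(1-\zeta))$. ∎

## Appendix C: Proof of Theorem 2

Fix a nonempty $T$ and put $B=b/\lambda$. For a schedule $\sigma$, let $|\sigma|$ count the slots with $V_t\ne\emptyset$. Define its saving by
$$
\operatorname{sav}(\sigma)=\sum_t\big[\rho_T(\emptyset,\emptyset,A_t)-\rho_T(U_{t-1},V_t,A_t)-B(V_t\setminus U_t)\big].
$$
The largest saving is nonnegative. Since the traffic is light, $\frac1n\mathbb E\max_\sigma\operatorname{sav}(\sigma)\to\ell_T(B)$.

Choose $\eta>0$ so small that $\emptyset$ is still a minimizer for the slot cost $\rho_T+\eta\mathbf 1\{V=\emptyset\}$. Lemma 2, applied to this cost, gives
$$
\limsup_n\tfrac1n\mathbb E\max_\sigma\big(\operatorname{sav}(\sigma)+\eta|\sigma|\big)\le\omega,\tag{14}
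$$
where $\omega\to0$ as $\min_jB_j\to\infty$.

Fix $\varepsilon\in(0,\frac12)$. For large $P$, we prove both bounds with error $O(\varepsilon)+O_\varepsilon(\omega)$. The implied constants do not depend on $P$, $b$ or $Q$. The theorem follows by first taking $\varepsilon$ small and then $C$ large.

### A. Converse

In (9), use a schedule with the largest saving. By (14), $\limsup_n\mathbb E|\sigma|/n\le\omega/\eta$.

Given the traffic, the user inputs are independent. Write their covariances as $PQ_{kt}$, where $Q_{kt}$ depends only on the activity of user $k$ up to time $t$. Put
$$
\gamma_t=\log\det\Big(I+P\sum_{k\in T\cap A_t}\tilde H_k(Q_{kt}+\varepsilon I)\tilde H_k^*\Big)\ge\lambda\rho_T(\emptyset,\emptyset,A_t)-O_\varepsilon(1).
$$
If $V_t=\emptyset$, the log-determinant in (9) is at most $\gamma_t$. In any other slot, use (10) and $r\log(1+w/r)\le\varepsilon w+O_\varepsilon(1)$. The log-determinant is then at most
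$$
\gamma_t+\lambda\big[\rho_T(U_{t-1},V_t,A_t)-\rho_T(\emptyset,\emptyset,A_t)\big]+\varepsilon w_t+O_\varepsilon(1).
$$
So the right side of (9) is at most
$$\sum_t\gamma_t-\lambda\operatorname{sav}(\sigma)+\varepsilon\sum_tw_t+O_\varepsilon(|\sigma|).$$

Let $\bar Q_k=\frac1n\sum_t\mathbb E[Q_{kt}\mid k\in A_t]$. This tuple is admissible. Since $A_t$ is independent of the past, conditioning on any particular value of $A_t$ that contains $k$ gives the same average. By concavity,
$$
\frac1n\sum_t\mathbb E\gamma_t\le G_T(\bar Q+\varepsilon I)\le G_T(Q)+r\log(1+\varepsilon M),\qquad Q_k=\frac{\bar Q_k+\varepsilon I}{1+\varepsilon M}.
$$
The tuple $Q$ is admissible and does not depend on $T$. Apply Fano's inequality along a subsequence of block lengths on which $Q$ converges. This proves part 1.

### B. Achievability

Given an admissible $Q$, put $Q_k'=(1-\varepsilon)Q_k+\varepsilon I/M_k$. Use the ensemble of Appendix A with step $\delta=\varepsilon$. User $k$ has covariance $PQ_k'$ when active and is silent otherwise. For fixed $a^n$,
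$$
I(X_T^n;Y_0^n\mid\mathcal F)\ge I(X_T^n;Y_0^n,\hat Y^n\mid\mathcal F)-H(\hat Y^n\mid Y_0^n,\mathcal F).\tag{15}
$$

*The first term.* From $\mathcal F$ and $\hat Y^{t-1}$, one can compute and subtract all slot-$t$ inputs other than those of $T$. From $\hat Y_t$ and the dithers, one recovers the relay observations up to an independent uniform error, of variance $\varepsilon^2/6$ per complex coordinate. For Gaussian inputs, Gaussian noise is the worst noise of a given covariance. After averaging over the traffic, the first term is therefore at least
$$n\big[G_T(Q')-L\log(1+\varepsilon^2/6)\big]\ge n\big[G_T(Q)-O(\varepsilon)\big].$$

*The second term.* The joint density of $(Y_0^n,\hat Y^n)$ given $\mathcal F$, at the actual values, is $\prod_t\pi_t(\emptyset,\emptyset)$. Lemma 1 and Jensen's inequality conditional on $\mathcal G$ give
$$
H(\hat Y^n\mid Y_0^n,\mathcal F)\le\mathbb E\log\sum_\sigma\prod_t\frac{\pi_t(U_{t-1},V_t)}{\pi_t(\emptyset,\emptyset)}\,2^{-b(V_t\setminus U_t)}.\tag{16}
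$$
A slot with $V_t=\emptyset$ contributes a factor of exactly one.

For the other slots, note that $\varepsilon I/M_k\preceq Q_k'\preceq I/p_k$. The covariance of $f_t^{U,V}$ thus has log-determinant $\lambda\rho_T(U,V,a_t)+O_\varepsilon(1)$. Hence
$$\log\pi_t(U,V)\le-\lambda\rho_T(U,V,a_t)+O_\varepsilon(1).$$

Let $\chi_t$ be the quadratic form in the exponent of $f_t^{\emptyset,\emptyset}$, evaluated at the actual outputs. It is distributed as the squared norm of a $\mathcal{CN}(0,I_r)$ vector. The covariance is at least $I$, so the quadratic form is at most $2\chi_t+4L\delta^2$ throughout the cell. Hence
$$\log\pi_t(\emptyset,\emptyset)\ge-\lambda\rho_T(\emptyset,\emptyset,a_t)-3\chi_t-O_\varepsilon(1).$$

Choose $s=s(\varepsilon)>0$ such that
$$\mathbb E(3\chi_t-s)^++\log(1+3^J2^{-s})\le\varepsilon.$$
In (16), use $3\chi_t\le s+(3\chi_t-s)^+$ and $\sum_\sigma2^{-s|\sigma|}\le(1+3^J2^{-s})^n$. For a constant $z=2s+O_\varepsilon(1)$, we get
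$$
H(\hat Y^n\mid Y_0^n,\mathcal F)\le n\varepsilon+\max_\sigma\big(\lambda\operatorname{sav}(\sigma)+z|\sigma|\big).
$$
Suppose $\lambda\ge z/\eta$, and write
$$
\lambda\operatorname{sav}(\sigma)+z|\sigma|=\Big(\lambda-\frac z\eta\Big)\operatorname{sav}(\sigma)+\frac z\eta\big(\operatorname{sav}(\sigma)+\eta|\sigma|\big).
$$
Maximize the two parts separately, average over the traffic, and use (14). As $n\to\infty$, the second term of (15) is at most $\lambda\ell_T(B)+\varepsilon+z\omega/\eta$ per slot.

Substituting both estimates into (13) proves part 2 and the sum-capacity statement. The bounds in (13) increase with $T$, so only subsets of the support need to be checked.

For unlimited buffers, use the schedule $V_t\equiv\emptyset$ in the converse. For achievability, use $b_j=\lceil\lambda^3\rceil$, for which $\lambda\ell_T\to0$ by Lemma 2. ∎

## Appendix D: Proof of Theorem 3

With unlimited buffers, constant schedules give $R(T)\le\lambda D_T(\infty)+O(1)$. By (4),
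$$F_T=\lambda D_T(\infty)-\lambda\ell_T(b/\lambda)+O(1).$$
Parts (a) and (b) now follow from Theorem 1 and Lemma 2 with $\gamma=\rho_T$.

Letting $b\to\infty$ also shows that $C_\Sigma(P,\infty)=\lambda D_{[K]}(\infty)+O(1)$. With $\ell=\ell_{[K]}$, we therefore have
$$
C_\Sigma(P,\infty)-C_\Sigma(P,b)=\lambda\ell(b/\lambda)+O(1),\tag{17}
$$
uniformly in $b$. In the setting of (c), if $\mu<0$ and $b/\lambda\to\infty$, Theorem 2 improves the error to $o(1)$.

It remains to estimate $\ell$ in that setting. The chain (6) has finitely many reachable states, and it can reach $0$ from each of them. So it has a unique stationary law. Let $q$ have this law, independently of $\xi$, and let $q'$ be the next state.

Write $u=(q+\xi-B)^+$ for the overflow and $v=(q+\xi)^-$ for the unused service. Both lie in $[0,L]$, and $q+\xi=q'+u-v$. Thus $\mathbb Eu-\mathbb Ev=\mu$. The gain in (5) equals $\mathbb E\xi^--\mathbb Ev=\mathbb E\xi^+-\mathbb Eu$, while the gain in (7) is $\min(\mathbb E\xi^+,\mathbb E\xi^-)$. Hence
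$$\ell(B)=\min(\mathbb Eu,\mathbb Ev).$$

If $\mu=0$, take expectations in $(q+\xi)^2=q'^2+2Bu+u^2+v^2$. Since $0\le\mathbb E(u^2+v^2)\le2L\,\ell(B)$, we obtain
$$
\frac{\mathbb E\xi^2}{2(B+L)}\le\ell(B)\le\frac{\mathbb E\xi^2}{2B}.\tag{18}
$$

If $\mu<0$, then $\mathbb Ee^{\theta(q+\xi)}=\mathbb Ee^{\theta q'}$. This says that
$$e^{\theta B}\,\mathbb E(e^{\theta u}-1)=\mathbb E(1-e^{-\theta v}).$$
Since $u,v\in[0,L]$, it follows that $e^{\theta B}\mathbb Eu\le\mathbb Ev\le e^{\theta(B+2L)}\mathbb Eu$. Using $\mathbb Ev=\mathbb Eu+|\mu|$ gives
$$
\frac{|\mu|}{e^{\theta(B+2L)}-1}\le\ell(B)\le\frac{|\mu|}{e^{\theta B}-1}.\tag{19}
$$
If $\mu>0$, the same argument applied to $B-q$ and $-\xi$ gives (19).

Substituting (18) and (19) into (17) proves the first three rows of the table. Each of the two conditions in the last row implies $b/\lambda\to\infty$. That row therefore follows from (19) and the $o(1)$ form of (17). ∎

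## Appendix E: Proof of Corollary 3

Run the ensemble of Appendix A with block length $n$ and power $P'=P/(4J)$. Let $\Gamma'_T$ be the minimum cost at this power. By (2),
$$\mathbb E\Gamma'_T\ge n\big(F_T-1-r\log(4J)\big).$$

For fixed $\Phi$, let $P_j(\Phi)$ be the average power of relay $j$. Let $I_T(\Phi)$ be the value of $I(X_T^n;Y_0^n\mid X_{T^c}^n,A^n)$. Inequalities (9) and (10), with the user inputs in place of the messages, give
$$
I_T(\Phi)\le\mathbb E\Gamma'_T+n\kappa(\Phi),\qquad\kappa(\Phi)=r\log\Big(1+\frac{M+\sum_jL_jP_j(\Phi)/P'}{r}\Big).
$$
Since $\mathbb EP_j=P'$, we have $\mathbb E\kappa\le\Delta_{\rm out}$. By (12), each of the nonnegative variables $\mathbb E\Gamma_T'+n\kappa(\Phi)-I_T(\Phi)$ has mean at most $n(\Delta_{\rm in}+\Delta_{\rm out})$.

Apply Markov's inequality to their sum over $T$ and to each $P_j$. With probability at least $1/4$, every $P_j(\Phi)$ is below $P$ and
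$$I_T(\Phi)\ge\mathbb E\Gamma'_T-2^{K+1}n(\Delta_{\rm in}+\Delta_{\rm out})\quad\text{for all }T.$$

Use one such $\Phi$ in every block. Adding a counter modulo $n$ makes each relay time-invariant. The blocks form a memoryless MAC, and withholding $A^n$ from the receiver lowers each mutual information by at most $H(A^n)\le nK$. Random coding as in Appendix A completes the proof. ∎
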